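\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\Prob{\mathrm{Prob}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\sym{\mathrm{sym}}
\def\eps{\varepsilon}
\def\cI{\mathcal{I}}
\def\1{\mathbf{1}}

\begin{document}
\baselineskip=15pt

\title[Mutual pressure via relative entropy]
{A short proof of the Hiai--Miyamoto theorem on mutual pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inequality of Hiai and Miyamoto between the pressure and the mutual pressure of a
continuous potential is proved, with its equality conditions, by computing the relative
entropy of two measures in both orders. One argument covers bounded intervals and finite
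alphabets, and it needs no large deviation theorem, micro-state volume formula or
Stirling estimate. On the same spaces, the Legendre transform of the mutual pressure is
identified with the mutual information without any assumption on the marginal entropies.
\end{abstract}

\maketitle

\section*{Introduction}

Mutual information measures the distance of a joint distribution from the product of its
marginals. Hiai and Petz \cite{HP} expressed it by counting the permutations that arrange
given marginal data into an approximate sample of the joint distribution. Hiai and
Miyamoto \cite{HM} then introduced the corresponding free energy, called the mutual
pressure, and determined its relation to the ordinary pressure. Our purpose is to give a
short proof of their theorem.

Let $h$ be a real continuous function on $[-R,R]^n$, with pressure
$P(h)=\log\int e^{h(x)}\,dx$. For an $n\times N$ array $X=(x_{ij})$ with entries in
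$[-R,R]$ put
$$
W_N(X):=\frac1{(N!)^n}\sum_{\sigma_1,\dots,\sigma_n\in S_N}
\exp\sum_{j=1}^Nh(x_{1\sigma_1(j)},\dots,x_{n\sigma_n(j)}).
$$
The mutual pressure $P_\sym(h:\mu_1,\dots,\mu_n)$ is the upper limit of $N^{-1}\log W_N$
along arrays whose rows have the limiting distributions $\mu_1,\dots,\mu_n$. The main
theorem of \cite{HM} (Theorem 3.2 there, and Theorem 4.4 for finite alphabets) asserts
that
$$
D:=P(h)-P_\sym(h:\mu_1,\dots,\mu_n)-\sum_{i=1}^nH(\mu_i)\ge0,
$$
where $H$ is the Boltzmann--Gibbs entropy, and that $D=0$ exactly when the $\mu_i$ are the
marginals $\mu_{h,i}$ of the Gibbs measure $\mu_h$.

We read $e^{-NP(h)}W_N$ as a probability density. It is the density of the law $Q_N$
obtained by drawing $N$ independent columns from $\mu_h$ and then shuffling each row
separately. Let $\pi:=\mu_1\otimes\dots\otimes\mu_n$ and suppose that the $H(\mu_i)$ are
finite, the other case being trivial. The mutual pressure can be computed on random
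samples (Lemma \ref{L-sample}), and so the definition of the relative entropy gives
\begin{align*}
\liminf_{N\to\infty}\frac1NS(\pi^{\otimes N}\,\|\,Q_N)&=D,\\
\limsup_{N\to\infty}\frac1NS(Q_N\,\|\,\pi^{\otimes N})&=-D
\qquad\text{if $\mu_i=\mu_{h,i}$ for all $i$}.
\end{align*}
Restricting to one row in the first formula yields $D\ge S(\mu_i\,\|\,\mu_{h,i})$, while
the second formula forces $D\le0$. This proves the theorem, with a remainder term
(Theorem \ref{T-main}). The same lemma shows that the Legendre transform of $P_\sym$ and
the quantities of \cite{HP} equal the mutual information for every probability measure on
$[-R,R]^n$ (Theorem \ref{T-Legendre}). In \cite[Theorem 3.5]{HM} this identification is
deduced from the main theorem of \cite{HP} and requires finite marginal entropies.

The proof of the main theorem in \cite{HM} estimates integrals over micro-state sets from
both sides. It relies on the formula for $H$ as a limit of micro-state volumes, on a lemma
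of Voiculescu about moments, and on Sanov's theorem. For finite alphabets a second proof is
given, using cosets and Stirling's formula. We keep two of its ideas, namely
symmetrizing the Gibbs density and comparing sorted vectors in the $\ell^1$-norm. For
$n=2$ there is another route, through entropic optimal transport. Trashorras \cite{Tr}
proved a large deviation principle for the empirical measure of a random permutation by
coupling it with independent samples. A variational formula for the limit of
$N^{-1}\log W_N$ was obtained by Mukherjee \cite{Mu} for uniform marginals, and by Duan,
Lyu and Powell \cite[Theorem 2.3]{DLP} for general limiting marginals. The theorem follows
quickly from such a formula, but this route passes through the large deviation principle
and Varadhan's lemma. Our proof of Theorem \ref{T-main} uses only the variance of a
binomial variable, uniform continuity, and the positivity, monotonicity and additivity of
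relative entropy.

Several ingredients have appeared in other contexts. For $n=2$, $W_N$ is a normalized
permanent, and Harchaoui, Liu and Pal \cite{HLP} use it as a likelihood ratio for unpaired
samples. Beier et al.\ \cite{BBSSS} express relative entropies between shuffled samples
through the expectation of its logarithm. Averaging a logarithmic permanent against
product measures is part of Berman's mean field method \cite{Be}, and Biane and Dabrowski
\cite{BD} use relative entropy with respect to a group-averaged law to study orbital free
entropy. As far as we know, the deduction of the theorem from the two formulas above is
new.

Sections 1--3 are written for an arbitrary nonzero finite reference measure on a compact
subset of $\bR$. Finite alphabets are therefore a special case, which is recorded in
Section 4.

\section{Preliminaries on entropy and micro-states}

Fix $n\in\bN$, a compact set $K\subset[-R,R]$ and a nonzero finite Borel measure $\lambda$
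on $K$. The continuous case of \cite{HM} is $K=[-R,R]$ with the Lebesgue measure. We write
$\Prob(K^n)$ for the Borel probability measures on $K^n$, $C_\bR(K^n)$ for the real
continuous functions with the sup-norm $\|\cdot\|$, and $\mu(f)$ for $\int f\,d\mu$.

The \emph{entropy} of $\mu\in\Prob(K^n)$ is $H(\mu):=-\int p\log p\,d\lambda^{\otimes n}$
if $\mu$ has a density $p$ with respect to $\lambda^{\otimes n}$, and $-\infty$ otherwise.
As $p\log p\ge-1/e$, we always have $H(\mu)<+\infty$, and $\log p\in L^1(\mu)$ when
$H(\mu)$ is finite. The \emph{pressure} and the \emph{Gibbs measure} of $h\in C_\bR(K^n)$
are
$$
P(h):=\log\int e^h\,d\lambda^{\otimes n},\qquad
d\mu_h:=e^{h-P(h)}\,d\lambda^{\otimes n}.
$$
These definitions apply in particular on $K$ itself. Define $h_i\in C_\bR(K)$ by
$$
h_i(x_i):=\log\int_{K^{n-1}}e^{h(x_1,\dots,x_n)}\prod_{k\ne i}d\lambda(x_k).
$$
By Fubini's theorem $P(h_i)=P(h)$, and the $i$th marginal of $\mu_h$ is
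\begin{equation}\label{F-marginal}
d\mu_{h,i}=e^{h_i-P(h_i)}\,d\lambda.
\end{equation}
Thus $\mu_{h,i}$ is the Gibbs measure of $h_i$, and its entropy is finite.

For probability measures $\alpha,\beta$ on a compact metric space, the \emph{relative
entropy} $S(\alpha\,\|\,\beta)$ is $\alpha(\log(d\alpha/d\beta))$ if $\alpha\ll\beta$, and
$+\infty$ otherwise. We use its three basic properties \cite{KL}.
\begin{itemize}
\item[(S1)] $S(\alpha\,\|\,\beta)\ge0$, with equality if and only if $\alpha=\beta$.
\item[(S2)] $S(\alpha\circ T^{-1}\,\|\,\beta\circ T^{-1})\le S(\alpha\,\|\,\beta)$ for
every measurable map $T$.
\item[(S3)] $S(\alpha^{\otimes N}\,\|\,\beta^{\otimes N})=NS(\alpha\,\|\,\beta)$.
\end{itemize}
For Theorem \ref{T-Legendre}, but not for Theorem \ref{T-main}, we also need the
Donsker--Varadhan formula \cite[Lemma 6.2.13]{DZ}:
\begin{equation}\label{F-DV}
S(\alpha\,\|\,\beta)=\sup\{\alpha(f)-\log\beta(e^f):f\text{ real and continuous}\}.
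\end{equation}

An \emph{array} is a matrix $X=(x_{ij})\in K^{n\times N}$, with rows
$\bx_1,\dots,\bx_n\in K^N$. For $f\in C_\bR(K^n)$ and arrays $X,Y$ put
$$
\kappa_N(f(X)):=\frac1N\sum_{j=1}^Nf(x_{1j},\dots,x_{nj}),\qquad
\|X-Y\|_1:=\frac1N\sum_{i,j}|x_{ij}-y_{ij}|.
$$
The group $S_N^n$ acts isometrically on arrays by $\sigma X:=(x_{i\sigma_i^{-1}(j)})$, and
$\gamma_N$ denotes its uniform probability measure. Sorting every row of $X$ in
nondecreasing order gives an array $X^\uparrow$ in the same orbit. For
$\mu\in\Prob(K^n)$, we regard $\mu^{\otimes N}$ as the law of an array with independent
columns of law $\mu$. If $\pi=\mu_1\otimes\dots\otimes\mu_n$, then $\pi^{\otimes N}$ is
invariant under $S_N^n$. So is $\lambda^{\otimes nN}$.

An \emph{approximating sequence} for $\mu_1,\dots,\mu_n\in\Prob(K)$ is a sequence of
arrays $\Xi(N)\in K^{n\times N}$ with nondecreasing rows $\xi_i(N)$ whose empirical
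measures converge in moments to $\mu_i$. By the Weierstrass theorem this is the same as
weak convergence. Sorted independent samples almost surely form such a sequence.

The following quantities from \cite{HP} are not needed until Theorem \ref{T-Legendre}.

\begin{definition}\label{D-I}
Let $\mu\in\Prob(K^n)$ and let $\Xi(N)$ be an approximating sequence for its marginals.
Let $\Delta(\mu;N,m,\delta)$ consist of the arrays $X$ such that
$|\kappa_N(f(X))-\mu(f)|<\delta$ for every monomial $f=x_{i_1}\cdots x_{i_k}$ with
$1\le k\le m$. Put
\begin{align*}
b_N(m,\delta)&:=\gamma_N\{\sigma:\sigma\Xi(N)\in\Delta(\mu;N,m,\delta)\},\\
I_\sym(\mu)&:=-\lim_{m\to\infty,\,\delta\searrow0}\,\limsup_{N\to\infty}
\frac1N\log b_N(m,\delta).
\end{align*}
The same expression with $\liminf$ defines $\overline I_\sym(\mu)$. The outer limits exist
by monotonicity.
\end{definition}

\section{Mutual pressure as an expectation}

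We recall the definitions of \cite{HM}, and then replace the approximating sequence by a
random sample.

\begin{definition}\label{D-P}
For $h\in C_\bR(K^n)$ let
$$
W_N(X):=\int_{S_N^n}\exp\bigl(N\kappa_N(h(\sigma X))\bigr)\,d\gamma_N(\sigma).
$$
Given an approximating sequence $\Xi(N)$ for $\mu_1,\dots,\mu_n$, the \emph{mutual
pressure} is
$$
P_\sym(h:\mu_1,\dots,\mu_n):=\limsup_{N\to\infty}\frac1N\log W_N(\Xi(N)).
$$
Its \emph{Legendre transform} at a measure $\mu\in\Prob(K^n)$ with marginals
$\mu_1,\dots,\mu_n$ is
$$
\cI_\sym(\mu):=\sup\{\mu(h)-P_\sym(h:\mu_1,\dots,\mu_n):h\in C_\bR(K^n)\}.
$$
\end{definition}

Note that $W_N$ is invariant under $S_N^n$ and that $|\log W_N|\le N\|h\|$. In particular,
the mutual pressure is finite. The point of the next lemma is that \emph{any} joint
distribution with the given marginals may be used for sampling.

\begin{lemma}\label{L-sample}
Let $\mu\in\Prob(K^n)$ have marginals $\mu_1,\dots,\mu_n$, with approximating sequence
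$\Xi(N)$. Then
\begin{equation}\label{F-sort}
\lim_{N\to\infty}\int\|X^\uparrow-\Xi(N)\|_1\,d\mu^{\otimes N}(X)=0,
\end{equation}
and for every $h\in C_\bR(K^n)$,
\begin{equation}\label{F-sample}
P_\sym(h:\mu_1,\dots,\mu_n)=\limsup_{N\to\infty}\frac1N\,\mu^{\otimes N}(\log W_N).
\end{equation}
In particular, the mutual pressure does not depend on the choice of $\Xi(N)$.
\end{lemma}

\begin{proof}
Write $F_\bx(t):=N^{-1}\#\{j:x_j\le t\}$ for $\bx\in K^N$, and let $F_i$ be the
distribution function of $\mu_i$. If $\bx$ and $\by$ are nondecreasing, then one of the
sets $\{j:x_j\le t\}$ and $\{j:y_j\le t\}$ contains the other, so that
$$
\frac1N\sum_j|x_j-y_j|
=\int_{-R}^R\frac1N\sum_j\bigl|\1_{\{x_j\le t\}}-\1_{\{y_j\le t\}}\bigr|\,dt
=\int_{-R}^R|F_\bx(t)-F_\by(t)|\,dt.
$$
Sorting does not change $F_{\bx_i}(t)$, which under $\mu^{\otimes N}$ has mean $F_i(t)$
and variance at most $1/(4N)$. Hence the integral in \eqref{F-sort} is at most
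$$
\frac{nR}{\sqrt N}+\sum_{i=1}^n\int_{-R}^R|F_i(t)-F_{\xi_i(N)}(t)|\,dt.
$$
This tends to $0$, because $F_{\xi_i(N)}\to F_i$ at every continuity point of $F_i$.

Given $\eps>0$, uniform continuity and boundedness of $h$ provide a constant $C$ with
$|h(u)-h(v)|\le\eps+C\sum_i|u_i-v_i|$ on $K^n$. Thus $\kappa_N(h(\sigma X^\uparrow))$ and
$\kappa_N(h(\sigma\Xi(N)))$ differ by at most $\eps+C\|X^\uparrow-\Xi(N)\|_1$ for every
$\sigma$. Since $W_N(X)=W_N(X^\uparrow)$, we get
$$
\Bigl|\frac1N\log W_N(X)-\frac1N\log W_N(\Xi(N))\Bigr|
\le\eps+C\|X^\uparrow-\Xi(N)\|_1.
$$
Integrate against $\mu^{\otimes N}$, and let $N\to\infty$ and then $\eps\searrow0$ to
obtain \eqref{F-sample}.
\end{proof}

\section{Comparison of $P_\sym(h)$ with $P(h)$ and of $\cI_\sym(\mu)$ with mutual
information}

We can now prove the main theorem, which contains \cite[Theorem 3.2]{HM}.

\begin{thm}\label{T-main}
Let $h\in C_\bR(K^n)$ and $\mu_1,\dots,\mu_n\in\Prob(K)$. Then
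\begin{equation}\label{F-main}
P(h)\ge P_\sym(h:\mu_1,\dots,\mu_n)+\sum_{i=1}^nH(\mu_i),
\end{equation}
and these three conditions are equivalent:
\begin{itemize}
\item[(i)] equality holds in \eqref{F-main};
\item[(ii)] $\mu_i$ is the $i$th marginal $\mu_{h,i}$ of $\mu_h$ for every $i$;
\item[(iii)] $\mu_i$ is the Gibbs measure of $h_i$ for every $i$.
\end{itemize}
More precisely, the left side of \eqref{F-main} exceeds the right side by at least
$\max_iS(\mu_i\,\|\,\mu_{h,i})$.
\end{thm}

\begin{proof}
Conditions (ii) and (iii) coincide by \eqref{F-marginal}. Let $D$ be the left side of
\eqref{F-main} minus the right side. If some $H(\mu_i)=-\infty$, then $D=+\infty$ and both
(i) and (ii) fail. So assume that each $\mu_i$ has a density $p_i$ with
$\log p_i\in L^1(\mu_i)$, and put $\pi:=\mu_1\otimes\dots\otimes\mu_n$.

Let $Q_N$ be the law of $\sigma X$, where $X$ and $\sigma$ are independent with laws
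$\mu_h^{\otimes N}$ and $\gamma_N$. With respect to the invariant measure
$\lambda^{\otimes nN}$, the density of $\mu_h^{\otimes N}$ is
$\exp(N\kappa_N(h(X))-NP(h))$, and the density of $Q_N$ is its average over $S_N^n$. Thus
\begin{equation}\label{F-densities}
\frac{dQ_N}{d\lambda^{\otimes nN}}=e^{-NP(h)}W_N,\qquad
\frac{d\pi^{\otimes N}}{d\lambda^{\otimes nN}}=\prod_{k,j}p_k(x_{kj}).
\end{equation}
The $i$th row has law $\mu_i^{\otimes N}$ under $\pi^{\otimes N}$. It has law
$\mu_{h,i}^{\otimes N}$ under $Q_N$, since permuting an i.i.d.\ sequence preserves its
law. By (S2), (S3) and \eqref{F-densities},
$$
S(\mu_i\,\|\,\mu_{h,i})\le\frac1NS(\pi^{\otimes N}\,\|\,Q_N)
=P(h)-\frac1N\,\pi^{\otimes N}(\log W_N)-\sum_{k=1}^nH(\mu_k).
$$
Now \eqref{F-sample} with $\mu=\pi$ gives $S(\mu_i\,\|\,\mu_{h,i})\le D$. This is the last
assertion, and by (S1) it implies both \eqref{F-main} and (i) $\Rightarrow$ (ii).

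Assume (ii). Then $\log p_k$ is bounded by \eqref{F-marginal}, and $x_{kj}$ has law
$\mu_k$ under $Q_N$. Also $Q_N(\log W_N)=\mu_h^{\otimes N}(\log W_N)$ by the invariance of
$W_N$. Taking the relative entropy in the opposite order, we find
$$
0\le\frac1NS(Q_N\,\|\,\pi^{\otimes N})
=-P(h)+\frac1N\,\mu_h^{\otimes N}(\log W_N)+\sum_{k=1}^nH(\mu_k).
$$
Now \eqref{F-sample} with $\mu=\mu_h$ gives $0\le-D$, and (i) follows.
\end{proof}

We turn to the Legendre transform. The following theorem contains
\cite[Theorem 3.5]{HM}, and the results of \cite{HP} are not used in its proof. Step (b)
below is the argument of \cite[Lemma 3.4]{HM}. Step (c) combines the usual change of
measure for large deviation lower bounds with a matching of samples to fixed data, as in
\cite{HP,Tr}.

\begin{thm}\label{T-Legendre}
Let $\mu\in\Prob(K^n)$ have marginals $\mu_1,\dots,\mu_n$, and put
$\pi:=\mu_1\otimes\dots\otimes\mu_n$. For any choice of approximating sequence,
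\begin{equation}\label{F-Legendre}
\cI_\sym(\mu)=I_\sym(\mu)=\overline I_\sym(\mu)=S(\mu\,\|\,\pi).
\end{equation}
Consequently $\cI_\sym(\mu)=0$ if and only if $\mu=\pi$, and
\begin{equation}\label{F-chain}
H(\mu)=-\cI_\sym(\mu)+\sum_{i=1}^nH(\mu_i).
\end{equation}
\end{thm}

\begin{proof}
As $I_\sym(\mu)\le\overline I_\sym(\mu)$, three inequalities suffice for
\eqref{F-Legendre}.

(a) $S(\mu\,\|\,\pi)\le\cI_\sym(\mu)$. By Jensen's inequality and the invariance of
$\pi^{\otimes N}$,
$$
\pi^{\otimes N}(\log W_N)\le\log\pi^{\otimes N}(W_N)=N\log\pi(e^h).
$$
Hence $P_\sym(h:\mu_1,\dots,\mu_n)\le\log\pi(e^h)$ for every $h$ by \eqref{F-sample}, and
\eqref{F-DV} applies.

(b) $\cI_\sym(\mu)\le I_\sym(\mu)$. Given $h$ and $\eps>0$, the Weierstrass theorem yields
$m$ and $\delta$ such that $\kappa_N(h(X))\ge\mu(h)-\eps$ on $\Delta(\mu;N,m,\delta)$ for
all $N$. Then $W_N(\Xi(N))\ge e^{N(\mu(h)-\eps)}b_N(m,\delta)$, whence
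$P_\sym(h:\mu_1,\dots,\mu_n)\ge\mu(h)-\eps-I_\sym(\mu)$. Let $\eps\searrow0$ and take the
supremum over $h$.

(c) $\overline I_\sym(\mu)\le S(\mu\,\|\,\pi)$. We may assume that the right side is
finite. Fix $m$ and $\delta$. Monomials are Lipschitz on $K^n$, so there is an $\eta>0$,
independent of $N$, such that every array within distance $\eta$ of a point of
$\Delta(\mu;N,m,\delta/2)$ lies in $\Delta(\mu;N,m,\delta)$. Put
$$
G_N:=\{X\in\Delta(\mu;N,m,\delta/2):\|X^\uparrow-\Xi(N)\|_1<\eta\}.
$$
The weak law of large numbers and \eqref{F-sort} give $a_N:=\mu^{\otimes N}(G_N)\to1$. If
$\sigma X^\uparrow\in G_N$, then $\|\sigma X^\uparrow-\sigma\Xi(N)\|_1<\eta$, and so
$\sigma\Xi(N)\in\Delta(\mu;N,m,\delta)$. Since $\pi^{\otimes N}$ is invariant and
$X^\uparrow$ is in the orbit of $X$,
$$
\pi^{\otimes N}(G_N)
=\int\gamma_N\{\sigma:\sigma X^\uparrow\in G_N\}\,d\pi^{\otimes N}(X)\le b_N(m,\delta).
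$$
Apply (S3), and (S2) with $T=\1_{G_N}$. A two-point distribution has Shannon entropy at
most $\log2$, so we obtain
$$
NS(\mu\,\|\,\pi)\ge-a_N\log\pi^{\otimes N}(G_N)-\log2
\ge-a_N\log b_N(m,\delta)-\log2.
$$
Thus $\liminf_NN^{-1}\log b_N(m,\delta)\ge-S(\mu\,\|\,\pi)$, which proves (c).

The criterion for $\cI_\sym(\mu)=0$ is now (S1), and \eqref{F-chain} becomes the familiar
identity $H(\mu)=-S(\mu\,\|\,\pi)+\sum_iH(\mu_i)$. We check it with infinite values
allowed. If some $H(\mu_i)=-\infty$, then (S2), applied to $\mu$ and the normalization of
$\lambda^{\otimes n}$, gives $H(\mu)=-\infty$. Otherwise each $\mu_i$ has a density $p_i$
with $\log p_i(x_i)\in L^1(\mu)$, so $\mu\ll\lambda^{\otimes n}$ is equivalent to
$\mu\ll\pi$. If both relations fail, both sides are $-\infty$. If both hold, integrate
$\log(d\mu/d\lambda^{\otimes n})=\log(d\mu/d\pi)+\sum_i\log p_i(x_i)$ against $\mu$.
\end{proof}

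The description of Gibbs measures in \cite[Proposition 3.6]{HM} follows at once.

\begin{cor}\label{C-Gibbs}
Let $h\in C_\bR(K^n)$, and let $\mu\in\Prob(K^n)$ have marginals $\mu_1,\dots,\mu_n$. Then
$\mu=\mu_h$ if and only if condition {\rm(iii)} of Theorem \ref{T-main} holds and
$\cI_\sym(\mu)=\mu(h)-P_\sym(h:\mu_1,\dots,\mu_n)$.
\end{cor}

\begin{proof}
Either statement implies (iii). Under (iii) the $H(\mu_i)$ are finite, and the two
theorems give
$$
\cI_\sym(\mu)-\mu(h)+P_\sym(h:\mu_1,\dots,\mu_n)
=P(h)-\mu(h)-H(\mu)=S(\mu\,\|\,\mu_h).
$$
Now use (S1).
\end{proof}

\section{The case of a finite alphabet}

Identify a finite alphabet with a set $K=\{t_1<\dots<t_d\}\subset[-R,R]$, and let
$\lambda$ be the counting measure. Then $H$ is the Shannon entropy
$S(\mu)=-\sum_x\mu(x)\log\mu(x)$, and the integrals defining $P(h)$ and $h_i$ are sums.

The definitions in \cite[Section 4]{HM} use frequencies of letters in place of moments.
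This makes no difference, because on $K^n$ every monomial is a linear combination of
indicators of points, and every such indicator is a polynomial. Indeed, it follows that
the approximating sequences are the same, and hence so are $P_\sym$ and $\cI_\sym$. It
also follows that each set $\Delta(\mu;N,m,\delta)$ contains a set of typical arrays
$$
\{X:|\kappa_N(\1_{\{t\}}(X))-\mu(t)|<\delta'\text{ for all }t\in K^n\},
$$
and conversely, with parameters independent of $N$. So $I_\sym$ and $\overline I_\sym$ are
unchanged as well. Theorems \ref{T-main} and \ref{T-Legendre} therefore include the
following statement, which comprises \cite[Theorems 4.4 and 4.5]{HM}.

\begin{thm}\label{T-finite}
Let $K$ be a finite alphabet. For $h:K^n\to\bR$ and $\mu_1,\dots,\mu_n\in\Prob(K)$,
$$
\log\sum_{x\in K^n}e^{h(x)}\ge P_\sym(h:\mu_1,\dots,\mu_n)+\sum_{i=1}^nS(\mu_i).
$$
Equality holds if and only if the $\mu_i$ are the marginals of $\mu_h$, or equivalently
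the Gibbs measures of the $h_i$. For $\mu\in\Prob(K^n)$ with marginals
$\mu_1,\dots,\mu_n$,
$$
\cI_\sym(\mu)=I_\sym(\mu)=\overline I_\sym(\mu)=-S(\mu)+\sum_{i=1}^nS(\mu_i).
$$
\end{thm}

In the same way, Corollary \ref{C-Gibbs} includes \cite[Proposition 4.6]{HM}.

\end{document}
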